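# When Can a Multi-Party Learning Platform Pay for Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that trains models for competing firms would like to charge the firms that gain from the cooperation and compensate those that lose. We ask when it can compensate anyone at all. We work in the model of Chen et al., where agents may hide data, and require truthfulness, individual rationality and weak budget balance.

For a general class of homogeneous markets we assign an index to each agent. If the index is below 1, he can be paid. If it is above 1, no mechanism pays him anything at any type profile, however inefficient its allocation. In the market that Chen et al. study numerically, this gives a dichotomy at an exact growth rate. At or above that rate, full pooling can be implemented. Below it, nobody is ever paid, and with two agents an explicit barter is welfare-optimal at every profile among all mechanisms with money. For bounded data sizes, we find the exact exponent at which the largest possible payment vanishes.

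## 1 Introduction

When competitors learn a model together, the owner of the largest dataset has the most to lose. His model improves a little, while those of his rivals improve a lot. The obvious remedy is money. As long as the market grows, the rivals gain more than he loses, so the platform should be able to buy his data on their behalf.

Chen et al. [1] formulate this as a mechanism design problem. They ask whether a truthful, individually rational and weakly budget-balanced mechanism can also be efficient, and their simulations show that it may not be when the market grows slowly. One would expect the platform then to buy less data, or to buy it only at favorable profiles.

We show that it can buy nothing. Suppose some report earns a payment. An agent with a far larger dataset can make the same report, take the money and keep using his own model, so he must be left a rent. To finance this rent, the platform has to sell part of his data to his rivals. That sale is attractive to a still larger agent, who needs a larger rent. If the rents grow faster than the market, the first payment cannot be offered.

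Our results are as follows.

- We define an index that decides whether an agent can be paid, except when it equals 1 (Theorems 1 and 2). When all indices exceed 1, we characterize the implementable allocations that leave nobody worse off than without the platform (Theorem 3).
- For the valuations $v_i=q_i(\sum_j q_j)^\alpha$ of [1], there is no intermediate regime: either an efficient mechanism exists or nobody can be paid (Theorem 4). We determine the critical $\alpha$ for every number of agents, and give the optimal barter below it (Theorem 5).
- Below the critical rate, if data sizes are at most $D$, the largest payment at a profile of total size 1 is $D^{1+2\alpha+o(1)}$ (Theorem 6).

### 1.1 Related Works

The model and the maximal exploitation payment are from [1]. That paper proves existence of efficient mechanisms in non-competitive markets, and tests competitive ones with a shortest-path algorithm. Its negative findings, like the theorem of Myerson and Satterthwaite [2], concern the efficient allocation. Ours apply to every allocation rule.

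Several papers study data sharing without money. Tsoy and Konstantinov [3] analyze bargaining over partial sharing, and Hakim, Papadimitriou and Yannakakis [4] study one-for-one exchange. The closest is by Colin-Mourre, Garrido-Lucero and Loiseau [5]. In a different market, they give a strategyproof and Pareto-optimal contract in which the largest firm receives all the data and the others are rationed. Our barter shares this feature. These papers exclude payments by assumption, whereas we derive the exclusion and prove optimality against mechanisms that may use money.

Knowledge that can be understated but not overstated has been studied in research joint ventures by Bhattacharya, Glazer and Sappington [6] and by d'Aspremont, Bhattacharya and Gérard-Varet [7]. They give conditions under which transfers implement full sharing. Anton and Yao [8] study the sale of ideas that a buyer can expropriate once he has seen them. In our setting, contributions are verified and payments are enforced, and the obstacle is what the seller keeps.

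One-sided incentive constraints are studied in [9, 10, 11]. Adding incentive constraints along a chain of types is a standard tool [12], also used in [1]. The new step here is to use budget balance at each link to bound the unknown allocation from below, which makes the rent grow multiplicatively.

## 2 Preliminaries

### 2.1 Types and Mechanisms

There are $n\ge2$ agents. Agent $i$ has a private valid data size $t_i\in[0,\infty)$. He reports a size in $[0,t_i]$ or stays out. Data of size $s$ yields a model of quality $Q(s)$, where $Q$ is strictly increasing and $Q(0)=0$.

A mechanism gives each participant $i$ a model of quality $x_i$, which is at most $Q$ of the total reported size, and charges him $p_i\in\mathbb R$. We say he is *paid* if $p_i<0$. An agent who stays out has $x_i=p_i=0$. Agent $i$ uses the quality $q_i=\max\{x_i,Q(t_i)\}$ and has utility $v_i(q)-p_i$. We write $U_i(t)$ for his utility when everyone is truthful. The welfare, or market size, is $M(q)=\sum_i v_i(q)$.

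**Definition 1 (Viable Mechanism).** A mechanism is *viable* if the following hold at every type profile.

- Incentive compatibility (IC): no agent gains by under-reporting when the others are truthful.
- Individual rationality (IR): no agent gains by staying out when the others are truthful.
- Weak budget balance: $\sum_i p_i\ge0$.

As in [1], it is *desirable* if it also maximizes welfare at every profile.

Let $o_i(t)=v_i(Q(t_1),\dots,Q(t_n))$ be the value of agent $i$ when there is no platform.

**Definition 2 (Threat-Free Mechanism).** A mechanism is *threat-free* if $U_i(t)\ge o_i(t)$ for all $i$ and $t$.

With two agents every IR mechanism is threat-free, since the platform cannot improve the model of a lone participant. With more agents, it can threaten an outsider with stronger rivals, as in [13]. Unless stated otherwise, the mechanisms we construct do nothing when someone stays out.

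### 2.2 Markets

**Assumption 1 (Homogeneous Market).** The functions $v_i:\mathbb R_+^n\to\mathbb R_+$ are $C^2$ on $\mathbb R_+^n\setminus\{0\}$ and homogeneous of a common degree $\beta\in(0,1)$. Moreover:

1. $v_i(q)=0$ if and only if $q_i=0$;
2. $v_i$ is nondecreasing in $q_i$ and nonincreasing in $q_j$ for $j\ne i$;
3. all partial derivatives of $M$ are positive.

**Assumption 2 (Diminishing Returns).** As $s\to\infty$, we have $Q(s)\to\infty$ and $Q(s+1)^\beta-Q(s)^\beta\to0$.

The agents need not be symmetric. Every unbounded concave $Q$ satisfies Assumption 2.

**Example 1 (Power Market).** For $\alpha\in(-1,0)$, let $v_i(q)=q_i(\sum_jq_j)^\alpha$. This satisfies Assumption 1 with $\beta=1+\alpha$. We write $\gamma=-\alpha$. With $Q(s)=s$, it is the market of [1, Section 6.2], where $\alpha$ is called the market growth rate.

The general model of [1] has bounded $Q$, while its market growth experiment has $Q(s)=s$ and a growing range of types. We treat an unbounded range first and a bounded one in Section 5.

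The following lemma will verify most of our constructions.

**Lemma 1.** Suppose agent $j$ is never paid, $U_j\ge o_j$, and $U_j$ is nondecreasing in $t_j$. Then IC and IR hold for agent $j$.

*Proof.* Suppose he reports $s\le t_j$. If he uses the same quality as type $s$ would, he gets $U_j(s,t_{-j})\le U_j(t)$. Otherwise he uses $Q(t_j)$, as he also does when he stays out. Each rival $k$ uses at least $Q(t_k)$, and agent $j$ is not paid, so he gets at most $o_j(t)\le U_j(t)$. ∎

## 3 Homogeneous Externality Setting

Fix an agent $i$. Write a quality profile as $(a,y)$, where $a$ is his quality and $y\in\mathbb R_+^{n-1}$ lists those of his rivals. Define
$$\pi(a)=v_i(a,0),\qquad L(a,y)=\pi(a)-v_i(a,y),\qquad G(a,y)=M(a,y)-\pi(a).$$
These are his monopoly profit, his loss from competition, and the growth of the market due to the rivals. All three are nonnegative and homogeneous of degree $\beta$. Let $\Lambda=[0,1]^{n-1}\setminus\{0\}$, and let $|\lambda|$ denote the sum of the coordinates of $\lambda$.

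**Definition 3 (Escalation Index).** The *escalation index* of agent $i$ is
$$\Gamma_i=\inf_{\lambda\in\Lambda}\ \sup_{\kappa>1}R(\lambda,\kappa),\qquad\text{where}\quad R(\lambda,\kappa)=\frac{L(1,\lambda)-L(\kappa,\lambda)}{(\kappa^\beta-1)\,G(1,\lambda)}.$$

Suppose an agent of quality 1 is compensated for giving his rivals the qualities $\lambda$. The numerator is what an agent of quality $\kappa$ gains by taking this deal. The denominator is the additional surplus from scaling the deal up by $\kappa$. The index does not depend on $Q$.

**Lemma 2.**

(a) For each $y$, $L(a,y)\to0$ as $a\to\infty$.

(b) The function $\sup_{\kappa>1} R(\cdot,\kappa)$ is continuous on $\Lambda$.

(c) If $\Gamma_i>1$, there is $\delta>0$ such that each $\lambda\in\Lambda$ has a $\kappa>1$ with
$$L(1,\lambda)-L(\kappa,\lambda)\ge\big((1+3\delta)\kappa^\beta-1\big)G(1,\lambda).\tag{1}$$

*Proof.* Since $L(1,0)=0$, we have $L(a,y)=a^\beta L(1,y/a)=O(a^{\beta-1})$. This gives (a).

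The function $\ell(y)=-\partial_aL(1,y)$ is Lipschitz on $[0,1]^{n-1}$. By homogeneity,
$$R(\lambda,\kappa)=\frac1{\kappa^\beta-1}\int_1^\kappa h_\lambda(z)\,\mathrm d(z^\beta),\qquad h_\lambda(z)=\frac{\ell(\lambda/z)}{\beta\, G(1,\lambda)}.$$
So $R(\lambda,\kappa)$ is an average of $h_\lambda$ over $[1,\kappa]$. Part (b) follows because $h_\lambda(z)$ is continuous in $\lambda$, uniformly over $z\ge1$.

By Assumption 1 and compactness, $G(1,\lambda)/|\lambda|$ is bounded away from 0. Hence $|h_\lambda(z)-h_\lambda(1)|\le C(z-1)$, with $C$ independent of $\lambda$. It follows that $|R(\lambda,\kappa)-R(\lambda,\kappa_0)|\le2C(\kappa_0-1)$ whenever $1<\kappa\le\kappa_0$.

Fix $\Gamma\in(1,\Gamma_i)$ and take $\kappa_0>1$ with $2C(\kappa_0-1)<\Gamma_i-\Gamma$. Then each $\lambda$ has a $\kappa\ge\kappa_0$ with $R(\lambda,\kappa)\ge\Gamma$. This implies (1) with $3\delta=(\Gamma-1)(1-\kappa_0^{-\beta})$. ∎

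Now fix a viable mechanism and the types $t_{-i}$, and let $B=\sum_{j\ne i}t_j$. When agent $i$ has type $s$ and is truthful, let $U(s)$ be his utility, $y(s)$ the qualities used by his rivals, and $c(s)=Q(s+B)$ the pooled quality. Nobody uses a quality above $c(s)$. Define his *rent* by
$$r(s)=U(s)-\pi(c(s)).$$

**Lemma 3.** Let $c=c(s)$ and $y=y(s)$. Then
$$r(s)\le G(c,y).\tag{2}$$
Moreover, if $c\le a\le Q(s')$, then
$$U(s')-\pi(a)\ge r(s)+L(c,y)-L(a,y).\tag{3}$$

*Proof.* Valuations are nonnegative, so IR gives every rival a nonnegative utility. By budget balance, the utilities sum to at most the welfare, which is at most $M(c,y)$. Thus $U(s)\le M(c,y)$, which is (2).

Type $s$ uses a quality of at most $c$, so
$$-p_i(s,t_{-i})\ge U(s)-v_i(c,y)=r(s)+L(c,y).$$
We have $s'\ge s$, so type $s'$ may report $s$. His rivals then use $y$, and he uses at least $a$. By IC, $U(s')\ge v_i(a,y)+r(s)+L(c,y)$, which is (3). ∎

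**Theorem 1 (No Payment).** If $\Gamma_i>1$, then every viable mechanism satisfies $p_i(t)\ge0$ for all $t$.

*Proof.* Suppose agent $i$ is paid at least $P>0$ at $(s^*,t_{-i})$. We construct types along which the ratio of rent to monopoly profit grows without bound.

**Step 1: large types have a positive rent.** Let $\mu(s)=\pi(Q(s+B))-\pi(Q(s-1))$. By Assumption 2, $\mu(s)\to0$. Every large type $s$ can report $s^*$, so
$$r(s)\ge P-L(Q(s),y(s^*))-\mu(s).$$
The right side tends to $P$ by Lemma 2(a). Take $\delta$ from Lemma 2(c). Choose an integer $s_0$ such that $r(s_0)\ge P/2$, $\pi(c(s_0))\ge P/2$, and $\mu(s)\le\delta P/2$ for all $s\ge s_0$.

**Step 2: the rent escalates.** Write $c_k=c(s_k)$, $r_k=r(s_k)$ and $\pi_k=\pi(c_k)$. Suppose $s_k\ge s_0$ and $r_k\ge P/2$. By (2), $y(s_k)\ne0$, so $\lambda=y(s_k)/c_k$ lies in $\Lambda$. Take $\kappa$ satisfying (1) for this $\lambda$.

Let $s_{k+1}$ be the least integer with $Q(s_{k+1})\ge\kappa c_k$. Then $s_{k+1}>s_k$, and by minimality
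$$\pi_{k+1}\le\pi(\kappa c_k)+\mu(s_{k+1})\le(1+\delta)\kappa^\beta\pi_k.\tag{4}$$
Apply (3) with $a=\kappa c_k$, then (1) scaled by $c_k^\beta$, and then (2). This gives
$$U(s_{k+1})-\pi(\kappa c_k)\ge(1+3\delta)\kappa^\beta r_k.$$
By the first inequality of (4),
$$r_{k+1}\ge(1+3\delta)\kappa^\beta r_k-\mu(s_{k+1})\ge(1+2\delta)\kappa^\beta r_k.$$
In particular $r_{k+1}\ge P/2$, so the construction continues. At every step,
$$\frac{r_{k+1}}{\pi_{k+1}}\ge\frac{1+2\delta}{1+\delta}\cdot\frac{r_k}{\pi_k}.$$
But (2) gives $r_k/\pi_k\le G(1,\mathbf 1)/\pi(1)$ for all $k$, a contradiction. ∎

The proof needs no continuity or monotonicity of the mechanism. It uses only lower bounds on the utility of a misreporting agent, so it also applies when he can improve the allocated model with his hidden data.

The constant 1 in Theorem 1 cannot be lowered.

**Theorem 2 (Payment).** If $\Gamma_i<1$, there is a viable threat-free mechanism that, for every $t_{-i}$, pays agent $i$ a fixed positive fraction of $\pi(Q(t_i))$ whenever $t_i$ is large enough.

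*Proof.* By Lemma 2(b), there are $\theta\in(0,1)$ and a $\lambda\in\Lambda$ with positive coordinates such that $R(\lambda,\kappa)\le\theta$ for all $\kappa>1$. Fix a small $\eta\in(0,\min_j\lambda_j]$.

Given reports $t$, let $a=Q(t_i)$. A *sale* takes place if $a>0$ and $Q(t_j)\le\eta a$ for all $j\ne i$. Otherwise the mechanism does nothing. In a sale, the qualities are $(a,a\lambda)$, agent $i$ is paid $L(a,a\lambda)+\theta G(a,a\lambda)$, and each rival $j$ is charged $v_j(a,a\lambda)-o_j(t)$. The revenue is
$$(1-\theta)G(a,a\lambda)-\sum_{j\ne i}o_j(t).$$
In a sale, $o_j(t)/a^\beta\to0$ uniformly as $\eta\to0$. So for small $\eta$, the revenue and the rivals' charges are nonnegative. Each rival has $U_j=o_j$, and Lemma 1 applies to him.

Agent $i$ gets $o_i(t)\le\pi(Q(t_i))$ from any action that causes no sale, and his truthful utility is at least $o_i(t)$. Suppose a report of quality $a$ causes a sale, and his true quality is $\kappa a$ with $\kappa>1$. Then the truthful report causes a sale too. The misreport yields
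$$\pi(\kappa a)-L(\kappa a,a\lambda)+L(a,a\lambda)+\theta G(a,a\lambda)\le\pi(\kappa a)+\theta\kappa^\beta G(a,a\lambda).$$
The right side is his truthful utility. ∎

When nobody can be paid, implementability reduces to a separate condition at each profile.

**Theorem 3 (Characterization).** Suppose $\Gamma_i>1$ for all $i$. Let $q(\cdot)$ be a rule with $Q(t_i)\le q_i(t)\le Q(\sum_jt_j)$. It is the truthful outcome of a viable threat-free mechanism if and only if
$$v_i(q(t))\ge o_i(t)\quad\text{for all } i \text{ and } t.$$
For $n=2$, this describes the outcomes of all viable mechanisms.

*Proof.* For necessity, Theorem 1 gives $v_i(q(t))=U_i(t)+p_i(t)\ge o_i(t)$. For sufficiency, allocate $q(t)$ and charge $p_i(t)=v_i(q(t))-o_i(t)\ge0$, which is the maximal exploitation payment of [1]. Then $U_i=o_i$, and Lemma 1 applies. ∎

## 4 Market Growth Rate

We now turn to the power market of Example 1.

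### 4.1 The Critical Rate

**Definition 4 (Critical Rate).** For $z\in(0,1]$, let
$$\Phi_n(\alpha,z)=\Big(\frac{1+(n-1)z}{n}\Big)^{\alpha}+(n-1)z^{1+\alpha}.$$
The *critical rate* $\alpha_n$ is the least $\alpha\in[-1,0]$ such that $\Phi_n(\alpha,z)\le n$ for all $z\in(0,1]$.

The function $\Phi_n$ is continuous and nonincreasing in $\alpha$. The condition holds at $\alpha=0$ and fails at $\alpha=-1$. So $\alpha_n>-1$, and the condition holds exactly when $\alpha\ge\alpha_n$.

**Theorem 4 (Dichotomy).** In the power market:

(a) if $\alpha\ge\alpha_n$, a desirable mechanism exists;

(b) if $\alpha<\alpha_n$, then $\Gamma_i>1$ for all $i$, so no viable mechanism ever pays any agent.

*Proof.* Let $\sigma=1/(1+|\lambda|)\in[1/n,1)$ be the market share of agent $i$ at $(1,\lambda)$. Define
$$H(\sigma,\kappa)=\kappa\sigma\big(1+(\kappa-1)\sigma\big)^\alpha+1-\sigma-\kappa^\beta.$$
Direct substitution gives
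$$v_i(\kappa,\lambda)-v_i(1,\lambda)-(\kappa^\beta-1)M(1,\lambda)=\sigma^{-\beta}H(\sigma,\kappa),\tag{5}$$
$$R(\lambda,\kappa)=1+\frac{H(\sigma,\kappa)}{(\kappa^\beta-1)(1-\sigma^\beta)},\qquad nz^\beta H(1/n,1/z)=\Phi_n(\alpha,z)-n.\tag{6}$$
We have $H(1,\kappa)=0$. Also $H$ is concave in $\sigma$, because $u(1+u)^\alpha=(1+u)^\beta-(1+u)^\alpha$ is concave in $u\ge0$.

**Case 1: $\alpha<\alpha_n$.** By (6), some $\kappa>1$ has $h:=H(1/n,\kappa)>0$. By concavity, $H(\sigma,\kappa)\ge h(1-\sigma)\ge h(1-\sigma^\beta)$ on $[1/n,1]$. Therefore
$$R(\lambda,\kappa)\ge1+\frac h{\kappa^\beta-1}\quad\text{for all }\lambda\in\Lambda.\tag{7}$$
Thus $\Gamma_i>1$, and Theorem 1 applies.

**Case 2: $\alpha\ge\alpha_n$.** Let $F(a,b)=a(a+(n-1)b)^\alpha$, with $F(0,0)=0$, and let $W(b)=(nb)^\beta=nF(b,b)$. By (5) and (6) with $\lambda=\mathbf 1$,
$$F(a,b)-F(b,b)\le W(a)-W(b)\quad\text{for }a\ge b\ge0,\tag{8}$$
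where the case $b=0$ is immediate. Define
$$u(a,b)=F(\min\{a,b\},b)+\max\{0,W(a)-W(b)\},$$
which is nondecreasing in $a$.

Given reports $t$, let $a_i=Q(t_i)$, $b_i=Q(\sum_{j\ne i}t_j)$ and $c=Q(\sum_jt_j)$. Give everyone the quality $c$, which is efficient. Charge $p_i=F(c,c)-u(a_i,b_i)$, so that $U_i=u(a_i,b_i)$. If someone stays out, give the participants their pooled model for free.

Staying out yields $F(a_i,b_i)$. This is at most $u(a_i,b_i)$ by (8), so the mechanism is IR.

For IC, consider a report with own quality $a'\le a_i$ and pooled quality $c'\ge\max\{a',b_i\}$. If $a_i\le c'$, it yields $u(a',b_i)\le u(a_i,b_i)$. Otherwise, by (8), it yields
$$u(a',b_i)+F(a_i,c')-F(c',c')\le u(c',b_i)+W(a_i)-W(c')=u(a_i,b_i).$$

Budget balance requires $\sum_jU_j\le W(c)$. If $a_j\le b_j$ for all $j$, then each $U_j\le F(b_j,b_j)\le W(c)/n$. Suppose instead that $a_i>b_i$ for some $i$. Every $j\ne i$ has $a_j\le b_i<a_i\le b_j$, so $U_j=F(a_j,b_j)\le F(b_i,b_i)$. Hence
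$$\sum_jU_j\le nF(b_i,b_i)+W(a_i)-W(b_i)=W(a_i)\le W(c).\qquad∎$$

Part (b) also holds for the expected payments of randomized mechanisms. Indeed, (2) and (3) hold in expectation, and (7) provides a single $\kappa$ that works for all $\lambda$.

**Proposition 1.** We have $\alpha_n\le-1/2$ for all $n$, and $(1+\alpha_n)\log_2n\to1$ as $n\to\infty$.

*Proof.* At $\alpha=-1/2$, we have $\partial_\sigma H(1,\kappa)=(\kappa^{1/2}+\kappa^{-1/2})/2-1\ge0$. Concavity gives $H(1/n,\kappa)\le0$, which proves the first claim.

Let $m=(1+(n-1)z)/n\in[1/n,1]$. Since $z\le m$, we have $\Phi_n\le m^\alpha+(n-1)m^\beta$. This bound is convex in $\log m$, with endpoint values $(2n-1)n^{-\beta}$ and $n$. So $\Phi_n\le n$ whenever $n^\beta\ge2$.

Conversely, let $\beta=b/\log_2n$ with $0<b<1$, and let $z=\xi/(n-1)$. Then $\Phi_n/n\to2^{-b}\big(1+\frac1{1+\xi}\big)$, which exceeds 1 for a small fixed $\xi>0$. ∎

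Chen et al. restrict types to multiples of $\epsilon$ in $[0,D]$. For two agents, they compute the largest data disparity $D/\epsilon$ that admits a desirable mechanism, and find that it exceeds their computing range near $\alpha=-0.66$. We can now locate this boundary.

**Corollary 1.** Let $Q(s)=s$. A desirable mechanism exists for every data disparity if and only if $\alpha\ge\alpha_n$.

*Proof.* If $\alpha\ge\alpha_n$, restrict the mechanism of Theorem 4(a) to the grid.

Otherwise, scale so that $\epsilon=1$. At $(s^*,1,\dots,1)$ with a large fixed $s^*$, agent 1 gets at least $F(s^*,n-1)$ by staying out. This exceeds his value $n^\alpha(s^*+n-1)^\beta$ under pooling. So every desirable mechanism pays him at least a fixed $P>0$. The proof of Theorem 1 uses only integer types. With the fixed $\kappa$ of (7), it reaches its contradiction below a bound that does not depend on the mechanism. ∎

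Numerically, $\alpha_2\approx-0.661$. Considering only small misreports, that is $z\to1$, would suggest the value $-2/3$. That value is wrong, since $\Phi_2(-2/3,1/2)=(4/3)^{2/3}+2^{-1/3}>2$. The decisive deviation hides about half of the data.

### 4.2 The Optimal Barter

Given reports $t\ne0$, let $a_j=Q(t_j)$, $A=\sum_ja_j$, $\bar a=\max_ja_j$ and $c=Q(\sum_jt_j)$. Then $o_j=a_jA^{-\gamma}$ and $\sum_jo_j=A^\beta$. The next mechanism divides the gains by the usual water-filling rule.

**Definition 5 (Barter Mechanism).** Let
$$S=\min\{nc,\ A\,(c/\bar a)^{1/\gamma}\},$$
and note that $S\ge A$. Let $w$ be the largest number with $\sum_j\max\{o_j,w\}=S^\beta$, and put $u_j=\max\{o_j,w\}$. The *barter mechanism* allocates $x_j=u_jS^\gamma$ and uses no money. At $t=0$ it does nothing.

**Theorem 5.** The barter mechanism is viable and threat-free. If $\alpha<\alpha_n$, its welfare at every profile is at least that of every viable threat-free mechanism. In particular, for $n=2$ it is then optimal at every profile among all viable mechanisms.

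*Proof.* We have $\sum_jx_j=S$ and $x_j\ge a_j(S/A)^\gamma\ge a_j$. So $U_j=u_j\ge o_j$, and the welfare is $S^\beta$.

To check feasibility, let
$$\bar u=cS^{-\gamma}=\max\{W(c)/n,\ \max_jo_j\}.$$
Since $nw\le S^\beta\le n\bar u$, every $u_j$ is at most $\bar u$, that is, $x_j\le c$. An agent with the largest report has $u_j=\bar u$. Indeed, if $S=nc$ then every allocation equals $c$, and otherwise $\bar u=o_j$.

By Lemma 1, IC and IR follow if $u_j$ is nondecreasing in $t_j$. For $t_j\ge\max_{k\ne j}t_k$, this holds because $u_j=\max\{W(c)/n,o_j\}$. For $t_j\le\max_{k\ne j}t_k$, the value $\bar a$ is constant. Raising $t_j$ then weakly raises $S$ and $o_j$, and weakly lowers every other $o_k$. If $u_j$ fell strictly, then $w$ would fall, and every other $u_k$ would fall weakly. Their sum $S^\beta$ would fall strictly, a contradiction.

Finally, let $\alpha<\alpha_n$, and let a viable threat-free mechanism produce qualities with sum $S'\le nc$. Theorem 3, applied to the largest agent, gives $c(S')^{-\gamma}\ge\bar aA^{-\gamma}$. Hence $S'\le S$. ∎

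For $n\ge3$ we do not determine the exact optimum when threats are allowed. Threats do not, however, unlock the data of a dominant agent.

**Corollary 2.** Let $Q(s)=s$ and $\alpha<\alpha_n$. Fix $t_{-1}$ with total size $B$, and let $t_1\to\infty$. In every viable mechanism, the qualities of agents $2,\dots,n$ sum to at most $(n-1+1/\gamma)B+o(1)$. The ratio of welfare to efficient welfare tends to $n^{-\beta}$, as it does with no platform.

*Proof.* Let $S'$ be the sum of all qualities. By IR and $p_1\ge0$,
$$(t_1+B)(S')^{-\gamma}\ge t_1(t_1+(n-1)B)^{-\gamma}.$$
So $t_1\le q_1\le S'\le(t_1+(n-1)B)(1+B/t_1)^{1/\gamma}$. Both claims follow by expanding the right side. ∎

At $\alpha=\alpha_n$, by contrast, every agent can be given the quality $t_1+B$.

## 5 Bounded Data Sizes

Theorem 1 uses arbitrarily large types. We now measure how much of it remains when they are excluded. Consider the power market with $Q(s)=s$ and types in $[0,D]$. Let $\Pi(D)$ be the supremum of $-p_i(t)$ over all viable mechanisms, all agents $i$, and all profiles with $\sum_jt_j=1$. Other totals reduce to this one by scaling.

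**Theorem 6.** If $\alpha<\alpha_n$, then $\Pi(D)=D^{\,1+2\alpha+o(1)}$ as $D\to\infty$.

The exponent is negative by Proposition 1. So the mere possibility of a large agent drives payments among small agents to zero, at a polynomial rate whose exponent does not depend on $n$. The proof is in the appendix.

## Appendix

## A Proof of Theorem 6

By Proposition 1, $\gamma>1/2$, so $\gamma^2/\beta>\beta$. Let
$$E(\theta)=\frac{\gamma(\beta-\theta)}{\gamma+\theta},\qquad\text{so that}\quad E(\gamma^2/\beta)=\beta-\gamma=1+2\alpha.$$
We show that $\Pi(D)=O(D^{E(\theta)})$ for each $\theta\in(\beta,\gamma^2/\beta)$, and that $\Pi(D)=\Omega(D^{E(\theta)})$ for each $\theta>\gamma^2/\beta$. The theorem then follows from the continuity of $E$. All constants depend only on $n$, $\alpha$ and $\theta$.

### A.1 Upper Bound

Suppose agent $i$ is paid $P>0$ at a profile of total size 1. Then $P\le U_i\le n^\beta$. Fix the other types, so that $B\le1$.

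At a type $s$, write $c=s+B$, $\lambda=y(s)/c$ and $\rho=r/c^\beta$. By (2), $\rho\le G(1,\lambda)\le n$. A *$\kappa$-step* moves to the type $\kappa c$, provided this is at most $D$. The new pooled quality is $c'=\kappa c+B$. Let $\Delta_\kappa(\lambda)=L(1,\lambda)-L(\kappa,\lambda)$. By (3), the new rent satisfies
$$r'\ge r+c^\beta\Delta_\kappa(\lambda)-c^{-\gamma}.$$

**Two kinds of steps.** By (7), there are $\kappa_2>1$ and $\tau'>\tau>\beta$ with $\Delta_{\kappa_2}(\lambda)\ge(\kappa_2^{\tau'}-1)G(1,\lambda)$ on $\Lambda$. So whenever $r>0$, a $\kappa_2$-step gives
$$r'\ge\kappa_2^{\tau'}r-c^{-\gamma}.\tag{9}$$

Fix $\theta'\in(\theta,\gamma^2/\beta)$. As $|\lambda|\to0$,
$$\frac{\Delta_\kappa(\lambda)}{G(1,\lambda)}\to\frac\gamma\beta(1-\kappa^{-\gamma}).$$
The limit has derivative $\gamma^2/\beta$ at $\kappa=1$. So there are $\kappa_1>1$ and $\zeta>0$ such that $\Delta_{\kappa_1}(\lambda)\ge(\kappa_1^{\theta'}-1)G(1,\lambda)$ for $|\lambda|\le\zeta$. For $|\lambda|>\zeta$, the value $\Delta_{\kappa_2}(\lambda)$ is at least a positive constant. Hence there is a constant $\rho_0>0$ such that, whenever $0<\rho\le\rho_0$, some $\kappa\in\{\kappa_1,\kappa_2\}$ gives
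$$r'\ge\kappa^{\theta'}r-c^{-\gamma}.\tag{10}$$

Suppose $c\ge K$ and $r\ge Kc^{-\gamma}$ for a large constant $K$. Since $c'/c\le\kappa+1/K$, inequality (9) implies $r'/r\ge(c'/c)^\tau$, and (10) implies $r'/r\ge(c'/c)^\theta$. Both conditions on $c$ and $r$ persist after the step.

**The chain.** Every type $s\ge1$ can make the paid report, at which each rival has quality at most 1. So $r(s)\ge P-ns^{-\gamma}$. Let $s_0=(K'/P)^{1/\gamma}$ for a large constant $K'$. If $s_0>D$, then $P<K'D^{-\gamma}$, which suffices because $E(\theta)>-\gamma$.

Otherwise $r(s_0)\ge P/2$, and both conditions hold at $s_0$. Take steps of kind (10) while $\rho\le\rho_0$, and steps of kind (9) afterwards, until the next step would leave $[0,D]$. Each step of kind (9) multiplies $\rho\in(\rho_0,n]$ by at least $\kappa_2^{\tau-\beta}$, so there are $O(1)$ of them. The first phase therefore ends at a type with $c=\Omega(D)$. At that type,
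$$\frac P2\Big(\frac c{c(s_0)}\Big)^\theta\le r\le nc^\beta.$$
Since $c(s_0)=O(P^{-1/\gamma})$, we get $P^{1+\theta/\gamma}=O(D^{\beta-\theta})$, that is, $P=O(D^{E(\theta)})$.

### A.2 Lower Bound

Let $\theta>\gamma^2/\beta$ and $f(a,y)=a(a+y)^{-\gamma}$. Choose $\eta\in(0,1/2]$ with
$$\frac{\beta\theta}{\gamma^2}(1+2\eta)^{-\gamma}\ge1+\eta.$$
Put $a_0=3/\eta$ and $g(a)=(\theta/\gamma^2)\,\varepsilon a^{\theta+\gamma}$, where $\varepsilon$ is fixed by $g(D)=\eta D$. Then $\varepsilon=\Theta(D^{\beta-\theta})$. Since $\theta+\gamma>1$, we have $g(a)\le\eta a$ on $[0,D]$. Let
$$P=\min\{\beta/2,\eta\}\,\varepsilon^{\gamma/(\gamma+\theta)}=\Theta(D^{E(\theta)}).$$

**The mechanism.** It acts only on the reports $(a,1,0,\dots,0)$ with $a\ge a_0$. It gives agent 1 the quality $a+1$ and agent 2 the quality $y(a)$. Payments are set so that $U_2=f(1,a)$ and $U_1(a)=f(a,1)+e(a)$, where
$$y(a_0)=(a_0+1)\big((1+1/a_0)^{1/\gamma}-1\big),\qquad e(a_0)=P,$$
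$$y(a)=1+1/a+g(a),\qquad e(a)=P+\varepsilon a^\theta\qquad\text{for }a>a_0.$$
The other agents receive and pay nothing.

In both cases $1+1/a\le y(a)\le a+1$, so the allocation is feasible. Since $f(a_0+1,y(a_0))=f(a_0,1)$, agent 1 is paid exactly $P$ at $a_0$.

**IC and IR.** The pair $(a+1,1+1/a)$ is the pair $(a,1)$ scaled up by $1+1/a$. Hence $f(y(a),a+1)\ge f(1,a)$, and agent 2 is never paid. Lemma 1 therefore covers all agents except agent 1.

Let agent 1 have type $a'$. Staying out, or reporting less than $a_0$, yields $f(a',1)$, which is at most his truthful utility. A report $a\ge a_0$ with $a'\le a+1$ yields $U_1(a)\le U_1(a')$. The report $a_0$ with $a'>a_0+1$ yields at most $f(a',1)+P\le U_1(a')$.

It remains to consider $a>a_0$ and $a'>a+1$. We have
$$\partial_z\partial_yf(z,y)=\gamma(\gamma z-y)(z+y)^{-\gamma-2}\le\gamma^2z^{-\gamma-1}.$$
So the report $a$ yields $U_1(a)$ plus
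$$\begin{aligned}f(a',y(a))-f(a+1,y(a))&\le f(a',1+1/a)-f(a+1,1+1/a)+\gamma^2g(a)\int_a^{a'}z^{-\gamma-1}\,\mathrm dz\\&\le f(a',1)-f(a,1)+\varepsilon\theta\int_a^{a'}z^{\theta-1}\,\mathrm dz\\&=U_1(a')-U_1(a).\end{aligned}$$

**Budget balance.** The revenue is $(a+1+y(a))^\beta-(a+1)^\beta-e(a)$. At $a_0$ this is a positive constant minus $P$, which is positive for large $D$. For $a>a_0$, we have $a+1+y(a)\le(1+2\eta)a$. By concavity, the revenue is at least
$$\beta(1+g(a))(1+2\eta)^{-\gamma}a^{-\gamma}-e(a)\ge\frac\beta2a^{-\gamma}+\eta\varepsilon a^\theta-P.$$
This is nonnegative because $\max\{a^{-\gamma},\varepsilon a^\theta\}\ge\varepsilon^{\gamma/(\gamma+\theta)}$.

Dividing all types and qualities by the constant $a_0+1$, and all payments by $(a_0+1)^\beta$, gives $\Pi(D)=\Omega(D^{E(\theta)})$. ∎
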